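\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\g}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the limit of robustness to trends of spectral estimation
for continuous-time linear models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large an unknown trend may be if the spectral density of a
continuous-time linear process is to be estimated consistently, up to a
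constant factor. The process is driven by an arbitrary L\'evy noise with finite
variance, and its kernel, possibly after a differencing filter, is bounded by
$C(1+|t|)^{-1-\g}$ with $\g>0$. The size of a trend is measured by any monotone,
approximately shift-invariant norm in which bounded trends have finite size.
We prove a zero-one law. Either the paths of the process have finite size, and
then no two kernels can be distinguished, or they have infinite size, and then
one explicit estimator is consistent under all trends of finite size, even
those depending on the data. Bounded trends and trends with bounded increments
are always tolerated. For Gaussian noise the critical growth is $\sqrt{\log t}$.
For regular Gaussian parametric models we also find the minimax rate under
data-dependent trends.
\vskip2mm
\noindent
{\bf Keywords.} Trend; robust inference; L\'evy-driven linear process; long
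memory; smoothed periodogram; zero-one law; minimax rate.
\end{abstract}

\section{Introduction}
\label{INT}

Spectral methods are designed for stationary data, while observed records
usually carry a trend that can be removed only in part. What is left can imitate
dependence. Slowly decaying trends produce the Hurst effect (Bhattacharya et
al.\ \cite{BGW}), and level shifts are easily mistaken for long memory (Diebold
and Inoue \cite{DI}). This paper asks how large the remaining trend may be
before the spectrum is lost to every method of estimation.

To be specific, let $\{Y(t),\,t\in\R\}$ be a centered stationary process with
unknown spectral density $f(\la)$, and let the data be a long initial segment of
\begin{equation}\label{i1}
X(t)=Y(t)+M(t),\qquad t\ge0 .
\end{equation}
About the trend $M(t)$ we know only that its size, in some prescribed sense, is
finite. It need not be smooth or monotone.

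The existing results are mainly of two kinds. Heyde and Dai \cite{HD} in
discrete time, and Ginovyan and Sahakyan \cite{GS} in continuous time, proved
that the limit theorems for the smoothed periodogram survive a decaying trend.
In \cite{GS} the assumption is $|M(t)|\le C|t|^{-\beta}$ with $\beta>1/4$,
together with conditions on the memory and on the smoothing function; tapered
data are discussed in \cite{GS21}. Trends that do not decay have been treated
when they are concentrated at low frequencies, as happens for monotone or smooth
trends and for rare level shifts (see, e.g., K\"unsch \cite{Ku}, Hurvich et
al.\ \cite{HLS}, McCloskey and Perron \cite{MP}, McCloskey and Hill \cite{MH}).
Neither approach covers an arbitrary bounded trend, which can have more power
than $Y(t)$ and can change the second-order structure of the data at all
frequencies. The closest result known to us for that situation is due to Kotekal
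\cite{Ko}. It gives the minimax rate $\log\log n/\log n$ for the variance of $n$
independent normal observations with arbitrary bounded means.

We answer the question for L\'evy-driven linear processes with finite variance,
under a decay condition on the kernel that allows short, intermediate and long
memory. The size of the trend may be measured by any monotone, approximately
shift-invariant norm that is finite on bounded trends. We show that
\begin{quote}
{\em the spectral density can be estimated consistently, up to a constant
factor, under all trends of finite size if and only if the paths of $Y(t)$ have
infinite size.}
\end{quote}
Thus estimation fails only when the process itself qualifies as a trend. For
trends of order $O(\omega(t))$, with $\omega$ nondecreasing and
$\omega(2t)=O(\omega(t))$, this has the following consequences.
\begin{itemize}
\item Bounded trends are tolerated for every driving noise.
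\item For Gaussian noise, estimation is possible if and only if
$\liminf_{t\to\infty}\omega(t)/\sqrt{\log t}=0$.
\item Trends of order $t^{1/p}$ are tolerated if and only if the $p$-th moment
of the noise is infinite.
\end{itemize}
The same holds when the bound is imposed only on the increments of the trend.
For example, the memory parameter of the fractional Riesz-Bessel motion can be
estimated consistently under every uniformly continuous trend.

The estimator is a smoothed periodogram in which the average over time segments
is replaced by the norm that measures the trend. It uses neither the law of the
noise nor a numerical bound on the trend. It also works when $M(t)$ depends on
$Y(t)$, as the remainder of a data-driven detrending does. Convergence can be
slow, and this cannot be avoided: for regular Gaussian parametric models and
data-dependent trends we find the minimax rate, which is $(\log T)^{-1/2}$ for
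a record of length $T$ when the norm is the supremum norm.

We write $C$ and $c$ for positive constants that may differ between occurrences.

Section \ref{Model} introduces the processes and the classes of trends.
Section \ref{AR} defines the estimator and states the main results, Theorems
\ref{th1} and \ref{th2}. The proofs are given in Section \ref{Proof}.

\section{The model: linear processes with memory and classes of trends}
\label{Model}

Let $\{L(t),\,t\in\R\}$ be a L\'evy process with $EL(1)=0$ and $EL(1)^2=1$,
whose Brownian component has variance $\sigma^2\ge0$ per unit time. Put
$\xi_k=L(k)-L(k-1)$ and $\xi=(\xi_k)_{k\ge1}$. For a real nonzero kernel
$a\in L^2(\R)$, let $Y(t)$ be a measurable version of
\begin{equation}\label{m1}
Y(t)=\int_\R a(t-s)\,dL(s).
\end{equation}
Its spectral density is $f=|\widehat a|^2/(2\pi)$, where
$\widehat a(\la)=\int e^{i\la t}a(t)\,dt$. The process is Gaussian when $L$ is
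a Brownian motion.

We want to allow bounds either on the trend or on its increments. To cover both,
fix a nonzero finite real measure $\psi$ on an interval $[0,t_0]$, and for a
locally integrable function $x$ put
$$
x^\circ(t)=\int x(t+s)\,\psi(ds).
$$
The two main choices are
\begin{equation}\label{m2}
x^\circ(t)=x(t)\quad\text{(levels)},\qquad
x^\circ(t)=\int_t^{t+1}\{x(s+1)-x(s)\}\,ds\quad\text{(increments)}.
\end{equation}
The process $Y^\circ$ is linear, with kernel $a^\circ$ and spectral density
$f^\circ=|\widehat\psi|^2f$. The zeros of $\widehat\psi$ are isolated, so
$f^\circ$ determines $f$. We take $T$ to be an integer and observe $X$ on
$[0,T+t_0]$, so that $X^\circ$ is available on $[0,T]$.

Denote by $\cA$ the set of kernels such that, for some $C,\g>0$,
\begin{equation}\label{m3}
|a^\circ(t)|\le C(1+|t|)^{-1-\g},\qquad t\in\R .
\end{equation}
Without loss of generality we always take $\g\le1/2$. For levels, (\ref{m3})
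is a condition of short or intermediate memory. For increments it holds whenever
$a'(t)=O(|t|^{-1-\g})$ at infinity, and so it admits long memory as well.
Examples are the CARMA and CARFIMA models, and the fractional Riesz-Bessel motion
(fRBm) of Anh et al.\ \cite{AAR}, for which $\widehat a=(2\pi f)^{1/2}$ and
\begin{equation}\label{rb}
f(\la)=c\,|\la|^{-2u}(1+\la^2)^{-v},\qquad c>0,\quad 0<u<1/2,\quad u+v>1/2 .
\end{equation}

We now describe the trends. Let $\|\cdot\|$ be a norm, possibly taking the value
$\infty$, on real sequences $x=(x_k)_{k\ge1}$. Set $x_k=0$ for $k\le0$, and
write $\|x\|_T=\|x\one_{[1,T]}\|$. We assume throughout that:
\begin{itemize}
\item[(N1)] $\|x\|\le\|y\|$ if $|x_k|\le|y_k|$ for all $k$, and
$\|x\|=\sup_T\|x\|_T$;
\item[(N2)] $\|x\|\le\sup_k|x_k|$;
\item[(N3)] there is $D<\infty$ such that $\|(x_{k+j})_{k\ge1}\|\le D\|x\|$
whenever $j\in\mathbb Z$ and $x_k=0$ for all $k\le2|j|$.
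\end{itemize}
Condition (N1) says that only magnitudes matter, and (N2) that bounded trends
are allowed. Condition (N3) says that moving a sequence by less than half of its
distance from the origin increases its norm by at most a fixed factor.

The {\sl size} of a locally integrable function $M$ on $[0,\infty)$ is
\begin{equation}\label{m4}
[M]=\|\mu(M)\|,\qquad\text{where}\quad \mu_k(M)=\int_{k-1}^k|M^\circ(t)|\,dt .
\end{equation}
We put $[M]_T=\|\mu(M)\|_T$ and $\cM=\{M:[M]<\infty\}$.

The basic example is the {\sl envelope norm}
\begin{equation}\label{env}
\|x\|=\sup_k|x_k|/\omega(k),
\end{equation}
where $\omega\ge1$ is nondecreasing and $\omega(2t)\le D\omega(t)$. Two other
examples, both with $D=2$, are
\begin{align}
\|x\|&=\sup_n\Big(\frac1n\sum_{k\le n}|x_k|^p\Big)^{1/p},\qquad p\ge1,\label{pm}\\
\|x\|&=\inf\Big\{s>0:\ \sum_{k\le n}\big(|x_k|/s-1\big)_+\le n^{1-\beta}
\text{ for all }n\Big\},\qquad 0<\beta<1.\label{out}
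\end{align}
The last norm allows a bounded trend together with arbitrary outliers of total
mass $O(T^{1-\beta})$ on $[0,T]$.

\section{The approach and results}
\label{AR}

Let $m$ be the probability measure $d\la/\{\pi(1+\la^2)\}$ on $\R$. We estimate
the normalized spectral functionals
\begin{equation}\label{a1}
J(g)=\frac{\int g f^\circ\,dm}{\int f^\circ\,dm},
\end{equation}
where the smoothing function $g$ is real, bounded and measurable. These
functionals determine $f$ up to a constant factor.

The classical method of Bartlett and Welch (see \cite{We}) cuts the record into
segments and takes the mean square of their tapered Fourier transforms. It
therefore needs a trend that is small in mean square. We combine the segments by
means of $\|\cdot\|$ instead.

For an integer $\ell$ with $1\le\ell\le T/5$, put $n=\lfloor T/\ell\rfloor$,
$A=\{4,\dots,n\}$ and $\Delta_b=((b-1)\ell,b\ell]$. With the triangular taper
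$w(u)=(1-|2u-1|)_+$, define
\begin{equation}\label{a2}
\phi_\la(t)=w(t/\ell)e^{i\la t},\qquad
d_b(\la)=\int_0^\ell\phi_\la(t)X^\circ((b-1)\ell+t)\,dt .
\end{equation}
For a finite set $F$ of positive integers and complex numbers $z=(z_b)$, let
$$
N_F(z)=\Big\|\sum_{b\in F}|z_b|\one_{\Delta_b}\Big\|
$$
be the norm of the sequence that equals $|z_b|$ at the integers of $\Delta_b$,
$b\in F$. Our periodogram is
\begin{equation}\label{a3}
I_{T,\ell}(\la)=N_A\big(d(\la)\big)^2 .
\end{equation}
Let $\hat\ell$ be the largest $\ell\in\{1,2,4,8,\dots\}$ such that $\ell\le T/5$
and $\int I_{T,\ell}\,dm\ge\ell^6$. Define
\begin{equation}\label{a4}
\widehat J_T(g)=\frac{\int gI_{T,\hat\ell}\,dm}{\int I_{T,\hat\ell}\,dm},
\end{equation}
and put $\widehat J_T(g)=0$ if there is no such $\ell$.

For the supremum norm, $I_{T,\ell}(\la)=\max_b|d_b(\la)|^2$ is the ``max-hold''
trace displayed by spectrum analyzers. For heavy-tailed noise it is known that
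the extremes of a moving average reproduce its kernel (Rootz\'en \cite{Ro}), and
that the self-normalized periodogram, after smoothing, estimates the normalized
power transfer function (Kl\"uppelberg and Mikosch \cite{KM}). Here there is no
assumption on the form of the tails. The quantity (\ref{a3}) need not obey a law
of large numbers, and it may be determined by a few segments that change with
$\la$. The main point of the proof is that, after smoothing, it is nevertheless
proportional to $f^\circ$, with a random factor that cancels in (\ref{a4}).

Put $B_T=\|\xi\|_T$. By (N1), $B_T\uparrow\|\xi\|$.

\begin{thm}
\label{th1}
Let $L$ be a centered L\'evy process with $EL(1)^2=1$, and let the norm satisfy
{\rm (N1)--(N3)}. Then exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] $\|\xi\|=\infty$ a.s. In this case, for every $a\in\cA$ we have
$Y\notin\cM$ a.s., and there is $c_0>0$, depending only on $\g$, with the
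following property. For each bounded measurable $g$ there are events of
probability tending to one as $T\to\infty$ on which
\begin{equation}\label{a5}
|\widehat J_T(g)-J(g)|\le B_T^{-c_0}\quad
\text{simultaneously for all $M$ with } [M]_T\le B_T^{c_0}.
\end{equation}
In particular, $\widehat J_T(g)\to J(g)$ in probability for every trend
$M\in\cM$, deterministic or random, whatever its dependence on $Y$.

\item[(ii)] $\|\xi\|<\infty$ a.s. In this case, for every $a\in\cA$ we have
$Y\in\cM$ a.s. For any $a_0,a_1\in\cA$ and $\delta>0$ there is $K<\infty$ such
that every test $\varphi$ based on the whole path $\{X(t),\,t\ge0\}$ satisfies
\begin{equation}\label{a6}
\sup_{[M]\le K}E_{a_0,M}\,\varphi+\sup_{[M]\le K}E_{a_1,M}(1-\varphi)\ge1-\delta,
\end{equation}
where the suprema are over deterministic trends. Moreover, if $J(g)$ differs for
$a_0$ and $a_1$, then no estimator is consistent for $J(g)$ under both kernels
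and every deterministic $M\in\cM$, even when the law of $L$ is known.
\end{itemize}
\end{thm}

For envelope norms the alternative is decided by a series.

\begin{cor}
\label{c1}
For the norm (\ref{env}), case (i) occurs if and only if
\begin{equation}\label{a7}
\sum_{k\ge1}P\{|L(1)|>K\omega(k)\}=\infty\quad\text{for every }K>0 .
\end{equation}
This condition always holds for bounded $\omega$. It is equivalent to
\begin{itemize}
\item[(a)] $\liminf_{t\to\infty}\omega(t)/\sqrt{\log t}=0$, if $L$ is a Brownian motion;
\item[(b)] $\liminf_{t\to\infty}\omega(t)\log\log t/\log t=0$, if the L\'evy
measure is nonzero and has bounded support;
\item[(c)] $E|L(1)|^p=\infty$, if $\omega(t)=(1+t)^{1/p}$ with $p>0$.
\end{itemize}
\end{cor}

\begin{cor}
\label{c2}
Let $a\in\cA$, and let $f$ be a constant multiple of $f_\theta$, where $\theta$
lies in a compact set $\Theta\subset\R^p$. Suppose that the spectral densities
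$f_\theta$ are nonzero, that no two of them are proportional, and that
$\theta\mapsto f^\circ_\theta$ is continuous in $L^1(m)$. Then in case (i)
there is an estimator of $\theta$, not depending on the law of $L$, that is
consistent for every deterministic or random trend $M\in\cM$.
\end{cor}

In particular, taking increments and the supremum norm, we can estimate $(u,v)$
in (\ref{rb}) whenever $M(t+1)-M(t)$ is bounded.

The next theorem gives the optimal rate for Gaussian parametric models. Here the
parameter may include the scale. Let $\Theta\subset\R^p$ be compact with
nonempty interior. We call a family of kernels $\{a_\theta\}\subset\cA$
{\sl regular} if there are constants $C,c,\g>0$ and a finite set $\Gamma$ of
frequencies such that, for all $\theta,\theta'\in\Theta$ and $t\in\R$,
\begin{gather}
|a^\circ_\theta(t)|\le C(1+|t|)^{-1-\g},\qquad
|a^\circ_\theta(t)-a^\circ_{\theta'}(t)|\le C|\theta-\theta'|(1+|t|)^{-1-\g},
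\label{r1}\\
\min_{\la\in\Gamma}f^\circ_\theta(\la)\ge c,\qquad
\max_{\la\in\Gamma}|f^\circ_\theta(\la)-f^\circ_{\theta'}(\la)|\ge c|\theta-\theta'| .
\label{r2}
\end{gather}
Define the minimax risk
$$
\mathcal R_T(K)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_M
E_{\theta,M}|\hat\theta-\theta| ,
$$
where $M$ ranges over all random trends, defined jointly with $L$, such that
$[M]_T\le K$.

\begin{thm}
\label{th2}
Let $L$ be a Brownian motion, let the family $\{a_\theta\}$ be regular, and
suppose that case (i) of Theorem \ref{th1} occurs. Then there are $c,C>0$ such
that, for all large $T$,
$$
c\,\frac K{EB_T}\le\mathcal R_T(K)\le C\,\frac K{EB_T},\qquad 1\le K\le EB_T .
$$
For the supremum norm this rate is $K/\sqrt{\log T}$.
\end{thm}

\begin{rem}
By the strong law of large numbers, the norm (\ref{pm}) gives case (i) if and
only if $E|L(1)|^p=\infty$. The norm (\ref{out}) gives case (i) for every noise,
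since $L(1)$ is unbounded. Thus one estimator withstands bounded trends and
sparse outliers together, for all $L$ and all $a\in\cA$.
\end{rem}

\begin{rem}
The condition (\ref{a7}) is also sharp for the pointwise bound
$|M(t)|\le C\omega(t)$. Sufficiency is clear. For necessity, use levels and take
smooth, compactly supported $a_0,a_1$. The trends used in the proof of part (ii)
are paths of the corresponding processes $Y$. Both $Y$ and $Y'$ belong to $\cM$,
and $\sup_{[k-1,k]}|Y|\le\mu_k(Y)+\mu_k(Y')$, so these paths obey the pointwise
bound.
\end{rem}

\begin{rem}
The protection against large trends has no asymptotic cost when the trend is
small. Let $\widetilde J_T$ be a conventional estimator of $J(g)$, such as a
ratio of ordinary smoothed periodograms. Report $\widetilde J_T$ if
$|\widetilde J_T-\widehat J_T(g)|\le1/\log(1+\hat\ell)$, and $\widehat J_T(g)$
otherwise. By (\ref{p14}) below, in case (i) this estimator is consistent for all
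$M\in\cM$. Since $\hat\ell\le T$, it equals $\widetilde J_T$ with probability
tending to one whenever $\widetilde J_T$ is $\sqrt T$-consistent. It thus retains
the limit laws obtained in \cite{GS}.
\end{rem}

\begin{rem}
When the noise is unknown, the constant factor in $f$ cannot be estimated in
general. Take $\omega(t)=\sqrt{\log(e+t)}$ and a centered Poisson process $L$,
which is in case (i). For an independent Brownian motion $W$, the process
$\int a(t-s)\,dW(s)$ lies in $\cM$. Adding it to $Y$ gives a linear process with
spectral density $2f$. Also, linearity cannot be replaced by stationarity alone,
because adding an independent bounded stationary process can change the shape of
the spectrum.
\end{rem}

\begin{rem}
The exponent $c_0$ given by our proof is small, and we do not claim that it is
optimal. Theorem \ref{th2} leaves open the exact rates for noises with jumps and
for deterministic trends. Discrete-time models are not treated here.
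\end{rem}

\section{Proofs of the main results}
\label{Proof}

We write $\|\cdot\|_{L^p}$ for the norms of random variables and $\|\cdot\|_m$
for the norm of $L^2(m)$. Unless $\ell$ has been fixed, constants do not depend
on $\ell$ or $T$. We use the following known facts, in which $N$ is a norm on a
finite-dimensional space, the $\ep_i$ are independent random signs, and $C$ is
absolute.
\begin{itemize}
\item[(F1)] (Ledoux and Talagrand \cite{LT}, Lemma 6.3, Theorems 4.4 and 4.7,
Corollary 3.2.) Let $p\ge1$. For independent centered vectors $\Xi_i$,
independent of the signs,
$\|N(\sum\Xi_i)\|_{L^p}\le2\|N(\sum\ep_i\Xi_i)\|_{L^p}$. For fixed vectors $v_i$
and real $|t_i|\le1$,
$\|N(\sum\ep_it_iv_i)\|_{L^p}\le\|N(\sum\ep_iv_i)\|_{L^p}$. If
$\Xi=\sum\ep_iv_i$, or if $\Xi$ is centered Gaussian, then
$\|N(\Xi)\|_{L^4}\le C\,EN(\Xi)$.
\item[(F2)] (Lata\l a \cite{La}.) If $\Xi$ has a log-concave law and
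$EN(\Xi)>0$, then $P\{N(\Xi)\le t\,EN(\Xi)\}\le Ct$ for all $t>0$.
\end{itemize}
By Jensen's inequality, adding an independent centered vector to $\Xi$ does not
decrease $EN(\Xi)$.

For an integer $\ell\ge1$ and a complex function $h\in L^2(\R)$, put
$$
S_b(h)=\int h(t-(b-1)\ell)\,dL(t),\qquad S(h)=(S_b(h))_b .
$$
As in Kallenberg's description \cite{Ka} of processes with exchangeable
increments, we condition on the sizes of the jumps but not on their positions.
Let the jumps of $L$ in $\Delta_b$ have sizes $x_{bi}$ and positions
$(b-1)\ell+s_{bi}$, and let $\cG$ be the $\sigma$-field generated by all the
$x_{bi}$. By the L\'evy-It\^o construction we may assume that, given $\cG$, the
$s_{bi}$ are independent and uniform on $(0,\ell]$. Take independent signs
$\ep_{bi}$ and standard normal variables $\zeta_b$, independent of everything
else, and define
\begin{equation}\label{p1}
R_b=\sigma\sqrt\ell\,\zeta_b+\sum_i\ep_{bi}x_{bi},\qquad
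\La_F=E\{N_F(R)\mid\cG\}.
\end{equation}
Since $\sum_ix_{bi}^2<\infty$ a.s., this series and the similar ones below
converge in $L^4$, conditionally on $\cG$. The variable $\La_A$ will serve as the
random scale of $I_{T,\ell}^{1/2}$.

\begin{lem}
\label{l1}
Let $F$ be a finite set of positive integers, and let $h$ be bounded and vanish
outside $(0,\ell]$.
\begin{itemize}
\item[(a)] If $\int h=0$, then $E\{N_F(S(h))^4\mid\cG\}\le C\|h\|_\infty^4\La_F^4$.
\item[(b)] In general, $\|N_F(S(h))/(\La_F+\ell)\|_{L^2}\le C\|h\|_\infty$.
\item[(c)] If $\ell=1$ and $F\subset\{1,\dots,T\}$, then $E(\La_F-2B_T)_+\le2$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume that $h$ is real. If $\int h=0$, the compensator of the jumps
contributes nothing, and
\begin{equation}\label{p2}
S_b(h)=\sigma W_b(h)+\sum_ix_{bi}h(s_{bi}),
\end{equation}
where the $W_b$ are independent Gaussian white noises on $(0,\ell]$. Given
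$\cG$, all the terms are independent and centered. The variance of $W_b(h)$ is at
most $\ell\|h\|_\infty^2$. By (F1), the conditional $L^4$ norm of $N_F(S(h))$ is
at most
$$
C\|h\|_\infty\Big[EN_F(\sigma\sqrt\ell\,\zeta)
+E\Big\{N_F\Big(\big(\textstyle\sum_i\ep_{bi}x_{bi}\big)_b\Big)\Bigm|\cG\Big\}\Big].
$$
Each of the two expectations is at most $\La_F$. This proves (a). In the same
way,
\begin{equation}\label{p3}
E\{N_F(R)^2\mid\cG\}\le C\La_F^2 .
\end{equation}

Now let $S^1=S(\one_{(0,\ell]})$, $U=(S^1+R)/2$ and $V=(S^1-R)/2$. The vector $U$
contains the jumps with $\ep_{bi}=1$, and $V$ those with $\ep_{bi}=-1$. Their
Gaussian parts are uncorrelated. Hence, by Poisson thinning, $U$ and $V$ are
independent, and $EU_b^2=EV_b^2=\ell/2$.

By the Hahn-Banach theorem and (N1), there are numbers $p_b\ge0$, $b\in F$,
chosen measurably from $U$, such that $\sum p_b|z_b|\le N_F(z)$ for all $z$, with
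equality for $z=U$. By (N2), $\sum p_b\le1$. For either sign,
$$
N_F(U)\le N_F(U\pm V)+\sum p_b|V_b| ,
$$
and by independence the last sum has $L^2$ norm at most $\sqrt{\ell/2}$. The same
holds with $U$ and $V$ interchanged. Adding the two bounds, we obtain a variable
$Q\ge0$ with $EQ^2\le2\ell$ such that
\begin{equation}\label{p4}
N_F(S^1)\le2N_F(R)+Q,\qquad N_F(R)\le2N_F(S^1)+Q .
\end{equation}
The first inequality and (\ref{p3}) give (b) for $h=\one_{(0,\ell]}$. A general
$h$ is the sum of its mean value on $(0,\ell]$ and a function covered by (a), so
(b) follows.

Under the assumptions of (c) we have $N_F(S^1)\le B_T$. The law of $R$ given
$(\cG,L)$ is the same as its law given $\cG$. Hence the second inequality in
(\ref{p4}) yields $\La_F\le2B_T+E\{Q\mid\cG,L\}$, which proves (c).
\end{proof}

The next lemma treats functions that spread over many segments. From now on
$$
\La=\La_A,\qquad \eta=1/(5\ell),\qquad A'=\{4,\dots,n+\lfloor\eta n\rfloor\}.
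$$

\begin{lem}
\label{l2}
If $|h(t)|\le H(1+|t|/\ell)^{-1-\g}$ for all $t$, then
\begin{equation}\label{p5}
\|N_A(S(h))/(\La_{A'}+\ell)\|_{L^2}\le CH .
\end{equation}
Moreover,
\begin{equation}\label{p6}
P\{\La_{A'}>(1+D)\La\}\le1/(\ell+1).
\end{equation}
\end{lem}

\begin{proof}
Put $h_j(t)=h(t+j\ell)\one_{(0,\ell]}(t)$. Then
$$
S_b(h)=\sum_{j\in\mathbb Z}S_{b+j}(h_j),\qquad
\|h_j\|_\infty\le CH(1+|j|)^{-1-\g}.
$$
Consider first the terms with $|j|\le\eta b$. For such $j$ and $b\in A$ we have
$b+j\in A'$ and $b+j>2|j|$. By (N1) and (N3), applied with the shift $j\ell$,
these terms contribute to $N_A(S(h))$ at most $D\sum_jN_{A'}(S(h_j))$.
Lemma \ref{l1}(b) bounds this sum as required.

Let $S_b^{\rm far}$ be the sum of the remaining terms. By (N2) and orthogonality,
$$
EN_A(S^{\rm far})^2\le\sum_{b\ge1}\ \sum_{|j|>\eta b}\ell\|h_j\|_\infty^2
\le\frac\ell\eta\sum_j|j|\,\|h_j\|_\infty^2\le CH^2\ell^2 .
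$$
This proves (\ref{p5}).

To prove (\ref{p6}) we may assume that $r=\lfloor\eta n\rfloor\ge1$. Put
$$
V_i=E\big\{N_{A'\setminus A}\big((R_{b-ir})_b\big)\mid\cG\big\},\qquad
i=0,1,\dots,\ell .
$$
These variables are the same function of the jump sizes in disjoint groups of
$r$ consecutive segments, so they are independent and identically distributed.
For $i\ge1$ we have $ir\le n/5$. Hence the segments involved have indices in $A$
that exceed $2ir$, and (N3) gives $V_i\le D\La$. Finally,
$\La_{A'}\le\La+V_0$, and $P\{V_0>\max_{i\ge1}V_i\}\le1/(\ell+1)$.
\end{proof}

We now show that for the noise itself the periodogram (\ref{a3}) is flat after
smoothing. Let $\bar\phi_\la=\ell^{-1}\int\phi_\la$ and
$\phi_\la^0=\phi_\la-\bar\phi_\la\one_{(0,\ell]}$. Integration by parts gives
$|\bar\phi_\la|\le\min\{1,2/(\ell|\la|)\}$, and therefore
\begin{equation}\label{p7}
\int|\bar\phi_\la|^2\,dm(\la)\le C/\ell .
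\end{equation}
Define $Z(\la)$ and $\bar Z$ by
$$
N_A(S(\phi^0_\la))=\La Z(\la),\qquad \bar Z=\|Z\|_m .
$$
On the event $\{\La=0\}$ the left-hand side vanishes by Lemma \ref{l1}(a), and
there we set $Z\equiv1$.

\begin{lem}
\label{l3}
For every $t>0$ and every real, bounded, measurable function $G$,
\begin{gather}
E\bar Z^2\le C,\qquad P\{\bar Z\le t\}\le C\big(t+\ell^{-1/12}/t\big),\label{p8}\\
E\Big(\int GZ^2\,dm-\bar Z^2\int G\,dm\Big)^2\le C\|G\|_\infty^2\,\ell^{-1/12}.
\label{p9}
\end{gather}
\end{lem}

\begin{proof}
We argue conditionally on $\cG$, and may assume that $\La>0$. Lemma \ref{l1}(a)
gives $\|Z(\la)\|_{L^4}\le C$, hence the first bound in (\ref{p8}). For the other
bounds we compare $(Z(\la),Z(\la'))$ with a pair whose law does not depend on the
frequencies.

{\bf Step 1. Equidistribution of phases.}
Let $\mathbb T^2=(\R/2\pi\mathbb Z)^2$, with the maximum metric and the Haar
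probability measure, and let $q=\lfloor\sqrt\ell\rfloor$. For $y=(\la,\la')$,
denote by $\rho(y)$ the largest distance from a point of $\mathbb T^2$ to the set
$\{y,2y,\dots,qy\}$.

Put $\delta=\ell^{-1/12}$ and $\chi(u)=(1-|u_1|/\delta)_+(1-|u_2|/\delta)_+$ on
$\mathbb T^2$. The Fourier coefficients $\chi_k$, $k\in\mathbb Z^2$, are
nonnegative and sum to one, and $\chi_0=(\delta/2\pi)^2$. If $\rho(y)>\delta$,
then $\sum_{r=1}^q\chi(ry-u)=0$ for some $u$, and hence
$$
\chi_0\le\sum_{k\ne0}\chi_k\Big|\frac1q\sum_{r=1}^qe^{irk\cdot y}\Big| .
$$
By orthogonality, the Haar mean in $y$ of the right-hand side is at most
$q^{-1/2}$. The image of $m\otimes m$ on $\mathbb T^2$ has a bounded density. So,
by Markov's inequality,
$$
\iint\rho\,dm\,dm\le\delta+C\delta^{-2}q^{-1/2}\le C\ell^{-1/12}.
$$
In view of (\ref{p7}), the function
$\varrho(\la,\la')=\rho(y)+4q/\ell+|\bar\phi_\la|+|\bar\phi_{\la'}|$ also
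satisfies
\begin{equation}\label{p10}
\iint\varrho\,dm\,dm\le C\ell^{-1/12}.
\end{equation}

{\bf Step 2. Coupling.}
Equip $\mathbb S=(0,\ell]\times\mathbb T^2$ with the product of the Lebesgue and
Haar measures. Take independent uniform points $s^*_{bi}$ of $\mathbb S$ and
independent Gaussian white noises $W_b^*$ on $\mathbb S$. For a bounded function
$h$ on $\mathbb S$ with integral zero, put
$$
S_b^*(h)=\sigma W_b^*(h)+\sum_ix_{bi}h(s^*_{bi}).
$$
Lemma \ref{l1}(a) holds for $S^*$, with the same proof. Let
$$
\phi_j^*(s,u)=w(s/\ell)e^{iu_j},\qquad Z_j^*=N_A(S^*(\phi_j^*))/\La,\qquad j=1,2 .
$$

Fix $y=(\la,\la')$. For $v\in\mathbb T^2$, let $r(v)$ be the first
$r\in\{1,\dots,q\}$ such that $ry$ is within $\rho(y)$ of $v$. Define
$\tau:\mathbb S\to(0,\ell]$ by
$$
\tau(s,u)=s+r(u-sy)\pmod\ell .
$$
The map $(s,u)\mapsto(s,u-sy)$ preserves the measure on $\mathbb S$, so $\tau$
carries this measure to the Lebesgue measure. By (\ref{p2}), the pairs
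$$
\big(S^*(\phi^0_\la\circ\tau),\,S^*(\phi^0_{\la'}\circ\tau)\big)
\quad\text{and}\quad\big(S(\phi^0_\la),\,S(\phi^0_{\la'})\big)
$$
have the same law.

If no reduction modulo $\ell$ takes place, then $\tau y$ is within $\rho(y)$ of
$u$, and $|w(\tau/\ell)-w(s/\ell)|\le2q/\ell$. Otherwise both $w(\tau/\ell)$ and
$w(s/\ell)$ are at most $2q/\ell$. In either case
$$
|\phi^0_\la\circ\tau-\phi_1^*|\le\varrho,\qquad
|\phi^0_{\la'}\circ\tau-\phi_2^*|\le\varrho .
$$
Both differences have integral zero. By Lemma \ref{l1}(a), the pair
$(Z(\la),Z(\la'))$ therefore has a copy within $L^4$ distance $C\varrho$ of
$(Z_1^*,Z_2^*)$. H\"older's inequality gives
$$
\big|E\{Z(\la)^2Z(\la')^2\}-E\{(Z_1^*Z_2^*)^2\}\big|\le C\varrho(\la,\la').
$$
With $G_0=G-\int G\,dm$, the left-hand side of (\ref{p9}) equals
$$
\iint G_0(\la)G_0(\la')\big[E\{Z(\la)^2Z(\la')^2\}-E\{(Z_1^*Z_2^*)^2\}\big]
\,dm(\la)\,dm(\la'),
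$$
because $\int G_0\,dm=0$. Thus (\ref{p9}) follows from (\ref{p10}).

{\bf Step 3. The lower bound.}
For uniform $s$, the value $w(s/\ell)$ of the triangular taper is uniform on
$[0,1]$. Hence the variables $\phi_1^*(s^*_{bi})$ can be represented as
$\upsilon_{bi}\vartheta_{bi}$, where $\upsilon_{bi}$ is uniform on $[-1,1]$,
$\vartheta_{bi}$ is uniform on the unit circle, and all are independent.
Condition also on the $\vartheta_{bi}$. Then $S^*(\phi_1^*)$ is a convergent sum
of a Gaussian vector and independent vectors uniform on line segments, so its law
is log-concave.

We claim that the conditional mean of $Z_1^*$ is at least $1/8$. The real part of
$W_b^*(\phi_1^*)$ has variance $\ell/6$. So the mean norm of the Gaussian part is
at least $6^{-1/2}$ times that of the Gaussian part of $R$. In the jump part,
Jensen's inequality allows us to replace $\upsilon_{bi}$ by $\ep_{bi}/2$. Removing
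the factors $\vartheta_{bi}$ then increases the mean norm by a factor of at most
$2$, by (F1) applied to the real and imaginary parts of $\bar\vartheta_{bi}$. So
the mean norm of the jump part is at least $1/4$ times that of the jump part of
$R$. One of the two parts of $R$ has mean norm at least $\La/2$, and the claim
follows.

By (F2) we conclude that $P\{Z_1^*\le t\}\le Ct$. Step 2 now gives
$$
P\{Z(\la)\le2t\}\le P\{Z_1^*\le3t\}+C\varrho(\la,\la')/t\le C\{t+\varrho(\la,\la')/t\}.
$$
If $\bar Z\le t$, then $m\{\la:Z(\la)\le2t\}\ge3/4$. Integrating the last display
and using (\ref{p10}), we obtain the second bound in (\ref{p8}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Finitely supported sequences have finite norm, so $\{\|\xi\|<\infty\}$ is a tail
event. By Kolmogorov's law its probability is zero or one.

{\sl Proof of part (i).} Assume that $|g|\le1$, and put
$\alpha=\widehat{a^\circ}$. This function is bounded, $|\alpha|^2=2\pi f^\circ$,
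and $\|\alpha\|_m>0$. Write $d_b=d_b^Y+d_b^M$ for the contributions of $Y$ and
$M$ to (\ref{a2}).

For $b\in A$ and an integer $k\in\Delta_b$ we have
$|d_b^M(\la)|\le\sum_{|j|<\ell}\mu'_{k+j}$, where $\mu'=\mu(M)\one_{(3\ell,T]}$.
Hence, by (N3),
\begin{equation}\label{pM}
N_A(d^M(\la))\le2D\ell\,[M]_T .
\end{equation}
This deterministic bound is all that we use about the trend.

Interchanging the order of integration, we get
$d^Y(\la)=S(\alpha(\la)\phi_\la+h_\la)$, where
\begin{equation}\label{ph}
h_\la(s)=e^{i\la s}\int a^\circ(v)e^{i\la v}
\Big[w\Big(\frac{s+v}\ell\Big)-w\Big(\frac s\ell\Big)\Big]dv .
\end{equation}
By (\ref{m3}),
$|h_\la(s)|\le\int|a^\circ(v)|\min(1,2|v|/\ell)\,dv\le C\ell^{-\g}$ for all $s$.
For $|s|>2\ell$ the integrand is supported on an interval of length $\ell$ on
which $|v|\ge|s|/2$, so $|h_\la(s)|\le C\ell|s|^{-1-\g}$. Thus
\begin{equation}\label{ph2}
|h_\la(s)|\le C\ell^{-\g}(1+|s|/\ell)^{-1-\g}.
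\end{equation}
Put
$$
\cE^2=\int N_A\Big(S\big(h_\la+\alpha(\la)\bar\phi_\la\one_{(0,\ell]}\big)\Big)^2dm(\la).
$$
The triangle inequality and (\ref{pM}) give
\begin{equation}\label{p11}
\big\|I_{T,\ell}^{1/2}-\La|\alpha|Z\big\|_m\le\cE+2D\ell\,[M]_T ,
\end{equation}
while (\ref{p5}), (\ref{p7}) and (\ref{ph2}), with $\g\le1/2$, give
\begin{equation}\label{pE}
\|\cE/(\La_{A'}+\ell)\|_{L^2}\le C\ell^{-\g}.
\end{equation}

Next we compare $\La$ with $B_T$. Splitting the indices according to their
residues modulo $\ell$, we have
$$
B_T\le\sum_{j=1}^\ell N_A\big(S(\one_{(j-1,j]})\big)
+\sum_{1\le k\le3\ell}|\xi_k|+\sum_{n\ell<k\le T}|\xi_k| .
$$
By Lemma \ref{l1}(b),
\begin{equation}\label{pB}
E\{B_T/(\La+\ell)\}\le C\ell .
\end{equation}

Let $\kappa=\g/42\le1/84$. Denote by $\Omega_{T,\ell}$ the event on which
\begin{gather}
\cE\le\ell^{-3\kappa}(\La+\ell),\qquad
\ell^{-\kappa}\le\bar Z\le\ell^\kappa,\qquad
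B_T\le\ell^2(\La+\ell),\label{g1}\\
\Big|\int GZ^2\,dm-\bar Z^2\int G\,dm\Big|\le\ell^{-3\kappa}\quad
\text{for }G=|\alpha|^2\text{ and }G=g|\alpha|^2 .\label{g2}
\end{gather}
This event does not involve $M$. By Markov's inequality and (\ref{p6}),
(\ref{p8}), (\ref{p9}), (\ref{pE}), (\ref{pB}), its complement has probability
at most
$$
C\big(\ell^{-1}+\ell^{6\kappa-2\g}+\ell^{-\kappa}+\ell^{6\kappa-1/12}\big)
\le C\ell^{-\kappa}.
$$
These bounds are summable over the powers of two. Also, $B_T\to\infty$ a.s., and
$P\{B_T>T\}\le1/T$ by (N2) and Chebyshev's inequality. Fix a large number
$\ell_0$. With probability at least $1-C\ell_0^{-\kappa}-o(1)$ as $T\to\infty$,
we have $(2\ell_0)^6\le B_T\le T$, and $\Omega_{T,\ell}$ occurs for every power
of two $\ell\in[\ell_0,T/5]$. The rest of the argument takes place on this event.

Let $\ell_1$ be the power of two in $(B_T^{1/6}/2,B_T^{1/6}]$. For large $T$ it
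lies in $[\ell_0,T/5]$. Let $M$ be any trend with $[M]_T\le B_T^{1/12}$. For
every power of two $\ell\in[\ell_1,T/5]$, (\ref{p11}) and (\ref{g1}) give
\begin{equation}\label{p12}
\big\|I_{T,\ell}^{1/2}-\La|\alpha|Z\big\|_m\le\ell^{-3\kappa}(\La+\ell)+C\ell^{3/2}.
\end{equation}
If $\La\ge\ell^2$, the right-hand side is at most $C\ell^{-\kappa}\La\bar Z$.
Together with (\ref{g2}) and $\bar Z\ge\ell^{-\kappa}$, this yields
\begin{equation}\label{p13}
\Big|\frac{\int gI_{T,\ell}\,dm}{(\La\bar Z)^2}-\int g|\alpha|^2dm\Big|
+\Big|\frac{\int I_{T,\ell}\,dm}{(\La\bar Z)^2}-\int|\alpha|^2dm\Big|
\le C\ell^{-\kappa}\qquad\text{if }\La\ge\ell^2 .
\end{equation}

For $\ell=\ell_1$, the last inequality in (\ref{g1}) gives $\La\ge\ell^4-\ell$.
By (\ref{p13}), $\int I_{T,\ell}\,dm\ge c\ell^{8-2\kappa}\ge\ell^6$, provided
$\ell_0$ is large. Hence $\hat\ell$ exists and $\hat\ell\ge\ell_1$.

For $\ell=\hat\ell$ we must have $\La\ge\ell^2$. Indeed, otherwise (\ref{p12})
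would give $\|I_{T,\ell}^{1/2}\|_m\le C\ell^{2+\kappa}<\ell^3$, contrary to the
definition of $\hat\ell$. So (\ref{p13}) applies to $\hat\ell$, and
\begin{equation}\label{p14}
|\widehat J_T(g)-J(g)|\le C\hat\ell^{-\kappa},\qquad \hat\ell>B_T^{1/6}/2 .
\end{equation}
Since $\ell_0$ can be taken arbitrarily large, (\ref{a5}) follows with
$c_0=\kappa/7$.

Finally, suppose that $[Y]<\infty$ with positive probability. On that event we
may take $M=-Y$ in (\ref{a5}) for large $T$. Then $X=0$ and $\widehat J_T(1)=0$,
whereas $J(1)=1$. This contradiction shows that $Y\notin\cM$ a.s.

{\sl Proof of part (ii).} Take $\ell=1$, and let
$|a^\circ(t)|\le H(1+|t|)^{-1-\g}$. Since
$Y^\circ(b-1+t)=S_b(a^\circ(t-\cdot))$, we have
$$
[Y]_T\le\sum_{b=1}^3\mu_b(Y)+\int_0^1N_A\big(S(a^\circ(t-\cdot))\big)\,dt .
$$
By (\ref{p5}), for any noise,
\begin{equation}\label{p15}
E\{[Y]_T/(\La_{A'}+1)\}\le CH .
\end{equation}
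By Lemma \ref{l1}(c), $E\{(\La_{A'}+1)/(B_{2T}+1)\}\le4$. Applying Markov's
inequality to both ratios, we obtain
$$
P\{[Y]_T>K(\|\xi\|+1)\}\le CK^{-1/2},\qquad K>0 .
$$
Letting first $T\to\infty$ and then $K\to\infty$ shows that $[Y]<\infty$ a.s.

Now let $Y_0$ and $Y_1$ have the kernels $a_0$ and $a_1$ and be driven by
independent copies of $L$. Choose $K$ such that $P\{[Y_j]>K\}\le\delta/2$ for
$j=0,1$, and put $X=Y_0+Y_1$. Given $Y_1$, the process $X$ follows the model with
kernel $a_0$ and the deterministic trend $Y_1$. Given $Y_0$, it follows the model
with kernel $a_1$ and the trend $Y_0$. Therefore
$$
E\varphi(X)\le\sup_{[M]\le K}E_{a_0,M}\,\varphi+\frac\delta2,\qquad
E\{1-\varphi(X)\}\le\sup_{[M]\le K}E_{a_1,M}(1-\varphi)+\frac\delta2 .
$$
Adding these inequalities gives (\ref{a6}).

Suppose that an estimator is consistent under both kernels for every
deterministic $M\in\cM$. By the same conditioning and dominated convergence, its
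value at $Y_0+Y_1$ converges in probability to both values of $J(g)$. These
values must then be equal. The proof of Theorem \ref{th1} is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By the two Borel-Cantelli lemmas, (\ref{a7}) holds if and only if
$\sup_k|\xi_k|/\omega(k)=\infty$ a.s. A nondegenerate infinitely divisible law has
unbounded support (Sato \cite{Sa}, Section 24), which settles the case of bounded
$\omega$. Assertion (c) is the usual series criterion for a finite moment.

As $x\to\infty$, the function $-\log P\{|L(1)|>x\}$ has the exact order $x^2$ in
case (a), and the exact order $x\log x$ in case (b) (\cite{Sa}, Theorem 26.1). If
the lower limit in (a) or (b) is positive, the terms of (\ref{a7}) are
$O(k^{-2})$ for large $K$. If it is zero, then for each $K$ the $k$-th term is
$k^{-o(1)}$ along a subsequence. The terms are nonincreasing, so the series
diverges.
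\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Let $g_1,g_2,\dots$ be the indicators of the half-lines with rational endpoints,
and let $J_\theta$ be the functional (\ref{a1}) for $f_\theta$. The map
$\theta\mapsto(J_\theta(g_j))_j$ is continuous and injective on the compact set
$\Theta$, so its inverse is continuous. Take for $\hat\theta$ a measurable
minimizer of $\sum_j2^{-j}|\widehat J_T(g_j)-J_\theta(g_j)|$. By Theorem
\ref{th1}, this sum tends to zero in probability at the true parameter, and hence
also at $\hat\theta$. Consistency follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
There are no jumps, so the $\La_F$ are constants, and (\ref{p6}) gives
$\La_{A'}\le(1+D)\La$. We have $EB_T\to\infty$. By (\ref{pB}), for each fixed
$\ell$ and all large $T$,
\begin{equation}\label{q1}
\La\ge c\,EB_T/\ell\ge\ell .
\end{equation}

{\sl The upper bound.} Consider the seminorm $\nu(h)=EN_A(S(h))/\La$. By
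(\ref{p5}) and (\ref{q1}), $\nu(h)\le CH$ for $h$ as in Lemma \ref{l2}. The real
or the imaginary part of $\phi_\la$ has squared $L^2$ norm at least $\ell/6$, so
$\nu(\phi_\la)\ge6^{-1/2}$.

Let $\alpha_\theta$ and $h_{\theta,\la}$ be the functions $\alpha$ and $h_\la$
for the kernel $a_\theta$. For $\la\in\Gamma$, put
$$
\Phi_\la(\theta)=\frac{E_\theta N_A(d^Y(\la))}{\La}
=|\alpha_\theta(\la)|\;\nu\Big(\phi_\la+\frac{h_{\theta,\la}}{\alpha_\theta(\la)}\Big).
$$
By (\ref{r1}) and (\ref{r2}), $\alpha_\theta(\la)$ is Lipschitz in $\theta$ and
bounded away from zero. The function (\ref{ph}) is linear in the kernel, so
$h_{\theta,\la}-h_{\theta',\la}$ satisfies (\ref{ph2}) with the extra factor
$|\theta-\theta'|$. Consequently, the second factor in $\Phi_\la(\theta)$ is at
least $6^{-1/2}-C\ell^{-\g}$, and it is Lipschitz in $\theta$ with constant
$C\ell^{-\g}$. Applying (\ref{r2}) to the first factor, we can now fix $\ell$ so
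large that, for all large $T$,
\begin{equation}\label{q2}
\max_{\la\in\Gamma}|\Phi_\la(\theta)-\Phi_\la(\theta')|\ge c|\theta-\theta'|,
\qquad\theta,\theta'\in\Theta .
\end{equation}

By (N2), $N_A(S(h))$ is a Lipschitz function of the Gaussian white noise, with
constant $(\int|h|^2)^{1/2}$. The Gaussian Poincar\'e inequality bounds the
variance of such a function by the square of this constant. Hence the variance of
$N_A(d^Y(\la))$ is at most $C\ell$. Together with (\ref{pM}), and with $\ell$
fixed, this gives
$$
E_{\theta,M}\max_{\la\in\Gamma}\big|I_{T,\ell}^{1/2}(\la)-\La\Phi_\la(\theta)\big|\le CK .
$$
Let $\hat\theta$ be a measurable minimizer of this maximum over $\theta\in\Theta$.
By (\ref{q2}) and (\ref{q1}),
$$
E_{\theta,M}|\hat\theta-\theta|\le CK/\La\le CK/EB_T .
$$

{\sl The lower bound.} Let $Y_\theta$ and $Y_{\theta'}$ be driven by the same
Brownian motion. For $\ell=1$ the sequence $R$ has the law of $\xi$, so
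$\La\le EB_T$. By (\ref{r1}) and (\ref{p15}), for large $T$,
$$
E\,[Y_{\theta'}-Y_\theta]_T\le C|\theta-\theta'|\,EB_T .
$$
Since $\Theta$ contains a ball and $K\le EB_T$, we can choose
$|\theta-\theta'|=cK/EB_T$ with $c$ so small that the event
$\{[Y_{\theta'}-Y_\theta]_T\le K\}$ has probability at least $1/2$. Put
$M=Y_{\theta'}-Y_\theta$ on this event and $M=0$ elsewhere. On this event the
data for $(\theta,M)$ coincide with the data for $(\theta',0)$. For any estimator
the sum of the two risks is therefore at least $|\theta-\theta'|/2$, and
$\mathcal R_T(K)\ge cK/EB_T$.

For the supremum norm, $EB_T=E\max_{k\le T}|\xi_k|$ is of order $\sqrt{\log T}$.
The proof of Theorem \ref{th2} is complete.
\end{proof}

\end{document}
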